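\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla \mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}

\title{Complexities of Armijo-like and first-order algorithms on quartic polynomials in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On a fixed radially unbounded analytic function, an Armijo-like algorithm reaches a gradient of norm $\epsilon$ in $\mathcal{O}(\epsilon^{-1})$ iterations \cite{Bensaid}. We ask whether this acceleration survives when the dimension grows. We consider radially unbounded polynomials of fixed degree that are bounded by one on the unit ball and whose initial sublevel set lies in that ball. From degree four on, the optimal dimension-free complexity of first-order algorithms on this class is $\epsilon^{-5/3}$, up to one logarithm. Quartics are therefore as hard as arbitrary functions with Lipschitz first and third derivatives. The lower bound holds in dimension $\mathcal{O}(\epsilon^{-5/3})$ for deterministic algorithms, and in sufficiently large dimension for randomized ones. The two backtracking algorithms of \cite{Bensaid} need $\epsilon^{-2+o(1)}$ iterations on the same class, already in dimension $\mathcal{O}(\log(1/\epsilon))$.
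\end{abstract}

\section{Introduction}

Training a Deep Learning (DL) model leads to a non-convex problem
\begin{equation*}
\min_{\theta\in\Rb^N}\R(\theta)
\end{equation*}
with a very large number $N$ of parameters. The usual goal is a point with $\|\nR(\theta)\|\leq\epsilon$, and the cost is the number of evaluations of $(\R,\nR)$. We start from $\theta_0=0$ and write
\begin{equation*}
\mathcal{S}\coloneqq\{\theta\in\Rb^N,\ \R(\theta)\leq\R(\theta_0)\},\qquad \Delta\coloneqq\R(\theta_0)-\inf\R .
\end{equation*}
Many losses are analytic, and some are polynomials of degree four (matrix factorization, phase retrieval). This work is about what such a structure is worth when $N$ is large.

\paragraph{Classical complexity bounds}
~~\\
The following dimension-free results are known.
\begin{itemize}
\item With a Lipschitz gradient, the optimal complexity is of order $\epsilon^{-2}$, and gradient descent (GD) attains it \cite{CDHS1}.
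\item With Lipschitz derivatives up to any fixed order, Carmon et al.\ \cite{CDHS2} proved a deterministic lower bound of order $\epsilon^{-8/5}$. Zhou \cite{Zhou} raised it to $\epsilon^{-5/3}$. Randomized lower bounds of this order under a Lipschitz third derivative followed \cite{ZSS,Zhang}.
\item In the smooth convex case, the worst functions can be taken quadratic \cite{Nemirovsky,Nesterov}.
\end{itemize}
The exponent $5/3$ is attained by a guarded accelerated method, whose outer iterates do not increase $\R$.

\begin{theorem}[\cite{CDHS0}]\label{th_upper}
Assume that $\Delta<\infty$ and that the first and third derivatives of $\R$ are Lipschitz on $\Rb^N$, with constants $L_1$ and $L_3$. For $\epsilon$ small in terms of these constants, a deterministic algorithm finds $\theta\in\mathcal S$ with $\|\nR(\theta)\|\le\epsilon$ in
$\mathcal{O}\big(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\log(L_1\Delta/\epsilon^2)\big)$ evaluations.
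\end{theorem}

The non-convex lower bounds above use functions with a globally Lipschitz gradient, which excludes polynomials of degree larger than two.

\paragraph{Analytic functions}
~~\\
The {\L}ojasiewicz inequality bounds the length of descent trajectories. Josz \cite{Josz} deduced that $\min_{k<n}\|\nR(\theta_k)\|=o(n^{-1})$ for GD with small steps on definable functions with bounded gradient trajectories. Bensaid \cite{Bensaid} obtained this rate without tuning, for radially unbounded analytic functions, with an explicit-implicit Armijo rule (EIA). He presents it as an acceleration suited to DL, and argues from Nesterov's quadratic that $\epsilon^{-1}$ is optimal for analytic functions.

The constants in these bounds depend on the function, and they can be large. Gradient trajectories of polynomials can be exponentially long in $N$ \cite{DK}, and descent paths on Nesterov's Chebyshev--Rosenbrock quartic need exponentially many segments \cite{Jarre}. These facts concern methods that follow a valley, and do not limit other algorithms. The hardness result of \cite{FGHS} for quadratic programs concerns running time at exponentially small accuracy.

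\paragraph{Normalized polynomials}
~~\\
To isolate the role of the dimension, we fix the degree, the size of the function and the size of the sublevel set.

\begin{definition}
$\Pc_d(N)$ is the set of radially unbounded polynomials $\R$ on $\Rb^N$ of degree at most $d$ such that $\R(0)=0$, $|\R|\leq1$ on the unit ball, and $\mathcal S$ is contained in the unit ball.
\end{definition}

\begin{remark}\label{rem_derivatives}
If a polynomial of degree $d$ is bounded by one on the unit ball, its derivatives of all orders are bounded on $B(0,3)$, in operator norm, by a constant depending only on $d$. Indeed, restriction to lines bounds the homogeneous parts, and polarization bounds the associated multilinear forms. So on $\Pc_d(N)$ the gap, the radius and all the smoothness constants are bounded independently of $N$.
\end{remark}

On $\Pc_2(N)$, $\mathcal{O}(\epsilon^{-1/2})$ evaluations suffice in every dimension \cite{Nemirovsky}. A radially unbounded polynomial has even degree, so the next case is $d=4$. We determine the exponents for all $d\geq4$.
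\begin{itemize}
\item In section \ref{sec_armijo}, we show that memory Armijo and EIA, with any fixed parameters, need $\epsilon^{-2+o(1)}$ iterations on $\Pc_4(N)$ for some $N\leq2\log_2(1/\epsilon)$.
\item Section \ref{sec_main} contains the main result. Every first-order algorithm needs $\Omega(\epsilon^{-5/3})$ evaluations on $\Pc_4(N)$, for $N$ of order $\epsilon^{-5/3}$ if it is deterministic and for $N$ large enough if it is randomized. This matches theorem \ref{th_upper} up to the logarithm.
\end{itemize}

\section{Armijo for polynomials in logarithmic dimension}\label{sec_armijo}

\subsection{The two algorithms}

Fix $\lambda\in\,]0,1[$, $f_1,f_2>1$ and $\eta_{init}>0$. Both algorithms studied in \cite{Bensaid} set $\theta_{k+1}=\theta_k-\eta_k\nR(\theta_k)$. The first trial step is $\eta_{init}$ if $k=0$ and $f_2\eta_{k-1}$ otherwise, and it is divided by $f_1$ until it is accepted. Memory Armijo accepts a step if
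\begin{equation}\label{armijo1}
\R(\theta_{k+1})-\R(\theta_k)\leq-\lambda\eta_k\|\nR(\theta_k)\|^2 .
\end{equation}
EIA asks in addition for
\begin{equation}\label{armijo2}
\R(\theta_{k+1})-\R(\theta_k)\leq-\lambda\eta_k\|\nR(\theta_k)\|\,\|\nR(\theta_{k+1})\| .
\end{equation}
On $\Pc_d(N)$ the iterates stay in $\mathcal S$. By remark \ref{rem_derivatives} and the descent inequality, both tests hold for all steps below a constant depending on $d$ and $\lambda$. Hence $\eta_k\geq\eta_{\min}>0$, where $\eta_{\min}$ depends only on $d$ and the parameters. Summing \eqref{armijo1} shows that $\mathcal{O}(\epsilon^{-2})$ iterations always suffice.

\subsection{A long valley}

We use a circular version of the Chebyshev--Rosenbrock function \cite{Jarre}, with one more coordinate that prevents long steps. Fix $0<\alpha<1/10$, let $\epsilon$ be small, and put
\begin{equation*}
c_0=10^{-5},\qquad \nu=\epsilon^{2\alpha},\qquad \bar\eta=\epsilon^{-\alpha},\qquad n=\lfloor\log_2(c_0\nu/\epsilon)\rfloor .
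\end{equation*}
For $\zeta\in\mathbb{C}^n$, let
\begin{equation*}
h(\zeta)=\sum_{j=1}^n(|\zeta_j|^2-1)^2+\sum_{j=1}^{n-1}|\zeta_{j+1}-\zeta_j^2|^2-c_0\,\mathrm{Im}\,\zeta_1 .
\end{equation*}
For $\theta=(x,p)\in\mathbb{C}^n\times\Rb=\Rb^{2n+1}$, write $\zeta=(1,\dots,1)+5\sqrt n\,x$ and $q=p+\epsilon^2$. With a constant $\kappa\in[1/2,1]$ chosen later, define
\begin{equation*}
\R(\theta)=H(x)+\frac{\kappa}{2}(q^2-\epsilon^4),\qquad H(x)=\nu h(\zeta).
\end{equation*}
For $\|x\|\le1$ we have $\|\zeta\|=\mathcal O(\sqrt n)$. By remark \ref{rem_derivatives}, $H$ and its derivatives are therefore $\mathcal{O}(\nu n^2)$ on this ball.

\begin{lemma}\label{lem_valley}
For small $\epsilon$, we have $\R\in\Pc_4(2n+1)$ and $\Delta\leq\nu$. Every point of $\mathcal S$ satisfies
\begin{equation*}
\|x\|\leq\tfrac12,\qquad |q|\leq\tfrac14,\qquad \big||\zeta_j|-1\big|\leq0.01,\qquad |\arg(\zeta_{j+1}/\zeta_j^2)|\leq0.01 .
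\end{equation*}
If moreover $\mathrm{Re}\,\zeta_1\geq1/2$, then $\|\nabla H(x)\|>\epsilon$.
\end{lemma}

{\it Proof}
The inequality $h\leq c_0$ forces $|\zeta_1|\leq2$, and then the squares in $h$ add up to at most $3c_0$. In particular $h\geq-2c_0$ everywhere. On $\mathcal S$ we have $\nu h\leq\epsilon^4/2\leq c_0\nu$ and $\kappa q^2/2\leq3c_0\nu$. This gives the four inequalities, the inclusion of $\mathcal S$ in the unit ball and the bound on $\Delta$. The polynomial is radially unbounded, and $|\R|\leq1/2+o(1)$ on the unit ball.

The squares in $h$ are invariant under $\zeta_j\mapsto e^{\mathrm{i}2^{j-1}t}\zeta_j$. The velocity of this flow has norm at most $2^n$ on $\mathcal S$, and the derivative of $h$ along it is $-c_0\,\mathrm{Re}\,\zeta_1$. Hence $\|\nabla H\|\geq5\sqrt n\,\nu c_02^{-n-1}>\epsilon$ when $\mathrm{Re}\,\zeta_1\geq1/2$.
\qed

\subsection{Control of the time steps}

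For either algorithm, let $t\leq\infty$ be the first iteration at which $\mathrm{Re}\,\zeta_1<1/2$.

\begin{lemma}\label{lem_steps}
For small $\epsilon$ there is $\kappa\in[1/2,1]$ such that, for both algorithms, $\eta_k\leq\bar\eta$ for all $k<\min(t,\epsilon^{-2})$.
\end{lemma}

{\it Proof}
We have $q_{k+1}=(1-\kappa\eta_k)q_k$ and $\eta_k\in\{\eta_{init}f_2^kf_1^{-j},\ j\in\mathbb Z\}$. For each $k$, the values of $\kappa$ for which some $\eta$ in this set satisfies $|1-\kappa\eta|<\epsilon^3$ have measure $\mathcal{O}(\epsilon^3)$. We can thus choose $\kappa$ such that $|q_{k+1}|\geq\epsilon^3|q_k|$ for all $k\leq\epsilon^{-2}$.

Suppose that $k<\min(t,\epsilon^{-2})$ is the first index with $\eta_k>\bar\eta$. At every iteration $i\leq k$, the first trial step $\tau$ is at most $f_2\bar\eta$. We claim that it is accepted if $|q_i|\leq\epsilon^2$. Let $g=\|\nabla H(x_i)\|>\epsilon$. Since $\tau\nu n^2=o(1)$ and $(1+\tau)|q_i|=o(g)$, the gradient of $\R$ has norm $(1+o(1))g$ both before and after the step. The variation of $\R$ is at most
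\begin{equation*}
-(1-o(1))\tau g^2+\tau^2q_i^2/2=-(1-o(1))\tau g^2 .
\end{equation*}
So \eqref{armijo1} and \eqref{armijo2} hold, which proves the claim.

Choose an integer $j_0$ with $\eta_{\min}f_2^{j_0}\geq4$, and consider a maximal run of indices $i\leq k$ with $|q_i|\leq\epsilon^2$. It begins with $|q_i|\geq\epsilon^5$. Along the run the step is multiplied by $f_2$ at each iteration, so after $j_0$ iterations $\kappa\eta_i\geq2$ and $|q_i|$ no longer decreases. Therefore $|q_i|\geq\epsilon^{5+3j_0}$ for all $i\leq k$.

Let $l=\lfloor\alpha\log(1/\epsilon)/(2\log f_2)\rfloor$. A step is at most $f_2$ times the previous one. Hence $k\geq l$, and $\eta_{k-l},\dots,\eta_{k-1}$ are all at least $\epsilon^{-\alpha/2}$. Each of these steps multiplies $|q|$ by at least $\epsilon^{-\alpha/3}$. As $l\to\infty$, we get $|q_k|\geq\epsilon^{5+3j_0-l\alpha/3}>1$, against lemma \ref{lem_valley}.
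\qed

\subsection{Complexity result}

\begin{theorem}\label{th_armijo}
Fix $\lambda\in\,]0,1[$, $f_1,f_2>1$, $\eta_{init}>0$ and $\alpha_0>0$. For every small enough $\epsilon$, there are $N\leq2\log_2(1/\epsilon)$ and $\R\in\Pc_4(N)$ on which the iterates of memory Armijo and of EIA satisfy
\begin{equation*}
\|\nR(\theta_k)\|>\epsilon\qquad\text{for all }k\leq\epsilon^{-2+\alpha_0}.
\end{equation*}
\end{theorem}

{\it Proof}
Take $\alpha<\min(1/10,\alpha_0/4)$ and the above polynomial. By lemma \ref{lem_valley} it suffices to bound $t$ from below, and we may assume $t\leq\epsilon^{-2}$.

By lemma \ref{lem_steps}, each of the first $t$ steps moves $\zeta$ by $\mathcal{O}(\bar\eta\nu n^{5/2})=o(1)$. We can therefore follow real arguments $\varphi_j$ of the $\zeta_j$, starting from $0$, whose increments are at most twice those of $\zeta_j$ in modulus. The number $\varphi_{j+1}-2\varphi_j$ stays within $0.01$ of $2\pi\mathbb Z$ and has small increments, so $|\varphi_{j+1}-2\varphi_j|\leq0.01$ throughout. At iteration $t$ we have $|\varphi_1|\geq1$, hence $|\varphi_n|\geq2^{n-2}$. It follows that
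\begin{equation*}
\sum_{k<t}\|\theta_{k+1}-\theta_k\|\geq\frac{2^{n-3}}{5\sqrt n}.
\end{equation*}
On the other hand, \eqref{armijo1} gives $\sum_{k<t}\|\theta_{k+1}-\theta_k\|^2\leq\bar\eta\nu/\lambda$. By the Cauchy--Schwarz inequality,
\begin{equation*}
t\geq\frac{\lambda\,4^{n-3}}{25\,n\,\bar\eta\,\nu}=\Omega\left(\frac{\epsilon^{-2+3\alpha}}{\log(1/\epsilon)}\right),
\end{equation*}
which exceeds $\epsilon^{-2+\alpha_0}$ for small $\epsilon$.
\qed

\begin{remark}
There is no conflict with the $\mathcal{O}(\epsilon^{-1})$ bound of \cite{Bensaid}, in which $\R$ is fixed. The theorem shows that its constant must grow exponentially with $N$ on $\Pc_4(N)$. The obstruction is specific to these step rules: other time steps give $\mathcal{O}(\epsilon^{-7/4})$ when the gradient and the Hessian are Lipschitz \cite{HeJiang}.
\end{remark}

\section{First-order algorithms for polynomials in high dimension}\label{sec_main}

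A deterministic first-order algorithm queries points $\theta_1,\theta_2,\dots$, each being an arbitrary function of the values and gradients already received. A randomized one depends measurably on these data and on a random seed. The output counts as a query.

The scales of the construction are as follows. Let $\sigma$ be of order $\epsilon^{1/3}$. A variable of amplitude $\sigma$ in a quartic well carries a gradient $\sigma^3$ and an energy $\sigma^4$. A unit gap thus pays for a chain of $\sigma^{-4}$ such variables, and a quadratic block of length $\sigma^{-1}$ in each link gives $\sigma^{-5}$ evaluations. The use of block chains to reach this count is due to Zhou \cite{Zhou}. Our scalar potential, with derivative $b^2(b-1)$, is the polynomial limit of the one in \cite{CDHS2}.

Only $\sigma^{-2}$ variables of amplitude $\sigma$ fit in the unit ball, which would give the bound $\epsilon^{-1}$ and no more. The variables must therefore be switched off after use. This has to be done by a quartic, without creating any almost critical point. We cut the chain into short relays, and switch them with a vector that climbs the spectrum of a diagonal matrix.

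In this section $m$ is an integer larger than an absolute constant, and
\begin{equation*}
\sigma=\frac1m,\qquad\gamma=10^{-4}.
\end{equation*}
The letters $c,C$ denote positive absolute constants, which we do not optimize.

\subsection{The relay}

A relay is a vector $v=(v_p)_{0<p<m(2m+1)}$. Its \emph{nodes} are $a_i=v_{im}$ for $1\leq i\leq2m$. Put $y_p=\sqrt\sigma\,v_p$ if $m$ divides $p$ and $y_p=v_p$ otherwise, with $y_0=y_{m(2m+1)}=0$. For an input $s$ and a load $\ell$, define
\begin{equation*}
G(s,\ell,v)=\frac1{16}\sum_p(y_{p+1}-y_p)^2+\sum_{i=1}^{2m}\left(\frac{a_i^4}{4}-\frac{\sigma a_i^3}{3}+\frac{\sigma^2(1-s)a_i^2}{2}-\sigma^3c_ia_i\right),
\end{equation*}
where $c_1=s/8$, $c_i=0$ for $1<i\leq m$, and $c_i=\gamma\ell$ for $i>m$. Near equilibrium a relay exerts small forces, and it pushes its load whenever its input is close to one.

\begin{lemma}\label{lem_relay}
Assume $0\leq s\leq2$, $|\ell|\leq2$, $|\mu|\leq\gamma\sigma^2$ and $\|\nabla_vG+\mu v\|\leq\gamma\sigma^3$. Then
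\begin{equation*}
|\partial_sG|\leq10\sigma^3,\qquad|\partial_\ell G|\leq3\gamma\sigma^3 .
\end{equation*}
If moreover $|s-1|\leq\gamma$, then $-\partial_\ell G\geq\gamma\sigma^3/2$.
\end{lemma}

{\it Proof}
Write $a_i=\sigma b_i$ and $B=\max_{1\leq i\leq2m}|b_i|$. We first eliminate the coordinates between the nodes.

Let $y\in\Rb^{m-1}$ collect the $y_p$ strictly between two consecutive multiples of $m$, and let $\bar y$ be the linear interpolation of the two end values. Then $\|\bar y\|\leq\sigma B$. The corresponding part of $\nabla_vG+\mu v$ is $\frac18\mathcal L(y-\bar y)+\mu y$, where the Dirichlet Laplacian $\mathcal L$ has smallest eigenvalue $4\sin^2(\pi/2m)\geq4\sigma^2$. Hence
\begin{equation*}
(\tfrac12-\gamma)\sigma^2\|y-\bar y\|\leq\gamma\sigma^3(1+B),\qquad\text{and so}\qquad\|y\|\leq1.1\,\sigma(1+B).
\end{equation*}
Let $h^i$ be the vector with entry $1$ at $p=im$, entries $\sqrt\sigma(1-l/m)$ at $p=im\pm l$ for $0<l<m$, and zero elsewhere. Each of its two wings has squared norm at most $1/3$. Thus $\|h^i\|\leq2$ and $|v\cdot h^i|\leq3\sigma(1+B)$.

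Take the scalar product of $\nabla_vG+\mu v$ with $h^i$ and divide by $\sigma^3$. With the conventions $b_0=s$ and $b_{2m+1}=0$, the first of which absorbs $c_1$, we get for $1\leq i\leq2m$:
\begin{equation}\label{eq_node}
\left|\tfrac18(2b_i-b_{i-1}-b_{i+1})+b_i^3-b_i^2+(1-s)b_i\right|\leq\gamma(7+3B).
\end{equation}
Suppose $B\geq3$ and take $i$ with $|b_i|=B$. The first term in \eqref{eq_node} is zero or has the sign of $b_i$, so $B^3-B^2-B\leq\gamma(7+3B)$, which is false. Hence $B<3$. The two upper bounds follow from
\begin{equation*}
\partial_sG=-\sigma^4\Big(\frac{b_1}{8}+\frac12\sum_{i=1}^{2m}b_i^2\Big),\qquad\partial_\ell G=-\gamma\sigma^4\sum_{i=m+1}^{2m}b_i .
\end{equation*}

Now assume $|s-1|\leq\gamma$. Then \eqref{eq_node} gives
\begin{equation}\label{eq_on}
\tfrac18(2b_i-b_{i-1}-b_{i+1})+b_i^2(b_i-1)\geq-19\gamma .
\end{equation}
At a negative minimum of $(b_i)$ this implies $b_i^2\leq19\gamma$, so $b_i\geq-1/20$ for all $i$. If $b_{i-1}\geq1/2$ and $b_i\leq1/2$ for some $1\le i\le 2m$, the left side of \eqref{eq_on} is at most
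\begin{equation*}
\frac{b_i}{4}-\frac{b_i^2}{2}-\frac1{16}+\frac1{160}\leq-\frac1{40}<-19\gamma,
\end{equation*}
which is impossible. Since $b_0\geq1/2$, induction gives $b_i\geq1/2$ for all $i\leq2m$. The last claim follows.
\qed

\subsection{The worst polynomial}

Set
\begin{equation*}
w=\left(\frac{2000}{\gamma}\right)^2,\qquad\delta=\frac{\gamma\sigma^3}{8\sqrt w},\qquad\Lambda=\left\lfloor\frac{\gamma}{2w\delta}\right\rfloor,\qquad k_0=\left\lceil\frac2\delta\right\rceil .
\end{equation*}
The variable is $x=(u,v,z)\in\Rb^K$, where $u=(u_k)_{-k_0\leq k\leq\Lambda w}$, $v=(v^1,\dots,v^\Lambda)$ consists of $\Lambda$ relays, and $z\in\Rb$. Since $\Lambda$ and $k_0$ are of order $m^3$, we have $K\leq Cm^5$.

For $1\leq J\leq\Lambda$, let $I_J=\{(J-1)w+1,\dots,Jw\}$ and
\begin{equation*}
\chi_J(k)=\min\big\{1,\max\{0,\,2-\mathrm{dist}(k,I_J)/w\}\big\}.
\end{equation*}
Each $\chi_J$ is $1/w$-Lipschitz. At most five of them are non-zero at a given $k$, and at most six at $k$ or $k+1$. The input and the load of relay $J$ are
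\begin{equation*}
s_J=\sum_k\chi_J(k)u_k^2,\qquad\ell_J=\frac1{\sqrt w}\sum_{k\in I_J}u_k .
\end{equation*}
With $r=\|u\|^2$ and $\mu=\|v\|^2-z$, define
\begin{equation}\label{def_F}
F(x)=\frac{r^2}{4}-\frac12\sum_k(1+k\delta)u_k^2-4\delta\sum_{k\leq0}u_k+\sum_{J=1}^\Lambda G(s_J,\ell_J,v^J)+\frac{\mu^2}{4}+\frac{z^4}{8}.
\end{equation}
This is a polynomial of degree four with $F(0)=0$. Its last two terms confine $v$, but behave like $\|v\|^8$ near the origin once $z$ is at equilibrium. They will not disturb the relays.

\begin{lemma}\label{lem_growth}
For all $x$,
\begin{equation}\label{eq_growth}
c\|x\|^4-C\leq F(x)\leq C(1+\|x\|^4),\qquad\|\nabla F(x)\|\geq c\|x\|^3-C .
\end{equation}
If $\|\nabla F(x)\|\leq\delta$, then $r\leq2$ and $|\mu|\leq\gamma\sigma^2$.
\end{lemma}

{\it Proof}
We have $-2\leq1+k\delta\leq1+\gamma/2$ and
\begin{equation*}
0\le s_J\leq r,\qquad\sum_Js_J^2\leq5r^2,\qquad\sum_J\ell_J^2\leq r,\qquad\Big|4\delta\sum_{k\leq0}u_k\Big|\leq C\sqrt{\delta r}.
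\end{equation*}
The upper bound on $F$ follows from the Cauchy--Schwarz inequality.

Consider the term of $G$ attached to a node $a=a_i$, together with its derivatives along the vector fields $(0,v,2z)$ and $(u,v,2z)$. Since $|\sigma a^3|\leq(a^4+\sigma^2a^2)/2$, each of these three quantities is at least
\begin{equation*}
\frac{a^4+\sigma^2a^2}{12}-2\sigma^2sa^2-3\sigma^3|c_ia|\geq-C\sigma^4(s^2+\ell^2).
\end{equation*}
The sum over all nodes of all relays is at least $-E$, where $E=C\sigma^3(r^2+r)$. The first sum in $G$ contributes a non-negative amount in the three cases. Therefore
\begin{align}
F(x)&\geq r^2/4-r-C\sqrt{\delta r}+\mu^2/4+z^4/8-E,\notag\\
\nabla F(x)\cdot(u,v,2z)&\geq r^2-(1+\gamma)r-C\sqrt{\delta r}+\mu^2+z^4-E,\label{euler1}\\
\nabla F(x)\cdot(0,v,2z)&\geq\mu^2+z^4-E.\label{euler2}
\end{align}
As $\|x\|^4\leq C(1+r^2+\mu^2+z^4)$, the first two lines give \eqref{eq_growth}.

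Let $\|\nabla F(x)\|\leq\delta$. Then $\|x\|\leq C$, so \eqref{euler1} gives $r^2-(1+\gamma)r\leq C\sigma^{3/2}$, and $r\leq2$. Likewise \eqref{euler2} gives $z^4\leq C\sigma^3$. Finally $\partial_zF=(z^3-\mu)/2$, so $|\mu|\leq|z|^3+2\delta\leq C\sigma^{9/4}\leq\gamma\sigma^2$.
\qed

\subsection{Location of the almost critical points}

The first two terms of \eqref{def_F} have critical points on every axis $u_k$ with $1+k\delta>0$. The linear term and the relays remove all of them, except near the top of the spectrum.

\begin{lemma}\label{lem_location}
If $\|\nabla F(x)\|\leq\delta$, then $\sum_{k\in I_\Lambda}u_k^2\geq1/2$.
\end{lemma}

{\it Proof}
Write $G_J=G(s_J,\ell_J,v^J)$. We have $\nabla_{v^J}F=\nabla_vG_J+\mu v^J$. By lemma \ref{lem_growth}, lemma \ref{lem_relay} applies to every relay. Moreover $\partial_{u_k}F=D_ku_k-\beta_k$, where
\begin{equation*}
D_k=r-1-k\delta+2\sum_J\chi_J(k)\,\partial_sG_J,\qquad
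\beta_k=\begin{cases}4\delta&\text{if }k\leq0,\\-\partial_\ell G_J/\sqrt w&\text{if }k\in I_J.\end{cases}
\end{equation*}
Lemma \ref{lem_relay} gives $|\beta_k|\leq24\delta$. The last term of $D_k$ is at most $100\sigma^3$ in absolute value, and it changes by at most $120\sigma^3/w\leq\delta/2$ from $k$ to $k+1$. Hence
\begin{equation*}
\delta/2\leq D_k-D_{k+1}\leq3\delta/2,\qquad D_{-k_0}>0 .
\end{equation*}
Let $j$ be the largest index with $D_j\geq0$. For $|k-j|\geq w$ we have $|D_k|\geq|k-j|\delta/4$, while $|D_ku_k|\leq25\delta$. So $|u_k|\leq100/|k-j|$, and $u$ is concentrated around $j$:
\begin{equation}\label{eq_tail}
\sum_{|k-j|\geq w}u_k^2\leq\frac{2\cdot10^4}{w-1}\leq\frac\gamma4 .
\end{equation}

Suppose $j<\Lambda w$. Then $0\leq D_j\leq3\delta/2$, so
\begin{equation*}
|\beta_j|\leq\delta+\tfrac32\sqrt2\,\delta<4\delta .
\end{equation*}
This excludes $j\leq0$, so $j\in I_J$ for some $J$. The definition of $D_j$ gives $|r-1-j\delta|\leq\gamma/4$, and $0\leq j\delta\leq\gamma/2$. Since $\chi_J(k)=1$ for $|k-j|<w$, inequality \eqref{eq_tail} gives $r-\gamma/4\leq s_J\leq r$. Thus $|s_J-1|\leq\gamma$, and lemma \ref{lem_relay} yields $\beta_j\geq4\delta$, a contradiction.

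Therefore $j=\Lambda w$. Now $D_j\geq0$ gives $r\geq1-100\sigma^3$, and \eqref{eq_tail} concludes.
\qed

\subsection{Depth of the coordinates}

For $J\geq-1$ let $t_J=1+m^2\lceil J/2\rceil$, and put $T=t_\Lambda$. Then $cm^5\leq T\leq Cm^5$. We give a depth to each coordinate:
\begin{itemize}
\item $z$ and the $u_k$ with $k\leq0$ have depth $1$;
\item the $u_k$ with $k\in I_J$ have depth $t_J$;
\item $v^J_p$ has depth $\min\{t_J,\ t_{J-2}+1+\max(0,p-m)\}$.
\end{itemize}
The next lemma says that $F$ is a zero-chain in the sense of \cite{CDHS1}, with several coordinates at each level.

\begin{lemma}\label{lem_chain}
Let $t\geq1$. If $x$ vanishes on the coordinates of depth at least $t$, then $\nabla F(x)$ vanishes on the coordinates of depth larger than $t$.
\end{lemma}

{\it Proof}
The linear monomials of $F$ have depth one. It suffices to check that in every other monomial the two largest depths, counted with multiplicity, differ by at most one. This is clear for powers of one variable, for products of squares and for $z(v^J_p)^2$. Three kinds of monomials remain. In $v^J_pv^J_{p+1}$ the depths differ by at most one. In $u_kv^J_{im}$ with $k\in I_J$ and $i>m$, both depths are $t_J$. In $u_k^2v^J_m$ with $\chi_J(k)>0$, the depth of $v^J_m$ is $t_{J-2}+1$ and that of $u_k$ is at least $t_{J-2}$.
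\qed

For an $N\times K$ matrix $U$, let
\begin{equation*}
F_U(\theta)=F(U^\top\theta)+\left(\|\theta\|^2-\|U^\top\theta\|^2\right)^2 .
\end{equation*}
Assume that $U$ has orthonormal columns, and let $\theta_\perp=\theta-UU^\top\theta$. Then
\begin{equation*}
\nabla F_U(\theta)=U\nabla F(U^\top\theta)+4\|\theta_\perp\|^2\theta_\perp,
\end{equation*}
and the two terms are orthogonal. So $F_U$ satisfies \eqref{eq_growth}, and $\|\nabla F_U(\theta)\|\geq\|\nabla F(U^\top\theta)\|$.

Let $U_t$ be the matrix $U$ with its columns of depth larger than $t$ replaced by zero. By lemma \ref{lem_chain},
\begin{equation}\label{eq_hidden}
(U-U_{t-1})^\top\theta=0\ \Longrightarrow\ F_U(\theta)=F_{U_t}(\theta)\ \text{ and }\ \nabla F_U(\theta)=\nabla F_{U_t}(\theta).
\end{equation}

\subsection{Hiding a polynomial from a randomized algorithm}

A random query is only nearly orthogonal to the unknown columns of $U$. The usual remedy is a function that is exactly flat in small coordinates \cite{CDHS1}, which is impossible for an analytic function. Instead we cover the leak with a small random quartic. The comparison of likelihoods below is in the spirit of the analysis of spiked random matrices in \cite{SAR}.

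Identify a polynomial $P(\theta)=\sum_{k=1}^4\langle A_k,\theta^{\otimes k}\rangle$ with its symmetric tensors $A_k$, and equip these polynomials with the Frobenius scalar product. Let $W$ be a standard Gaussian vector of this Euclidean space. Let $U$ be uniformly distributed among matrices with orthonormal columns, independently of $W$. For $\tau>0$, set
\begin{equation*}
\widetilde F=F_U+\frac{\tau}{\sqrt N}W .
\end{equation*}
Run a deterministic algorithm on $\widetilde F$. Let $V_t=\mathrm{span}(\theta_1,\dots,\theta_t)$ and
\begin{equation*}
\omega_t=\sup\left\{\|(U-U_{t-1})^\top\theta\|,\ \theta\in V_t,\ \|\theta\|\leq1\right\}.
\end{equation*}

\begin{lemma}\label{lem_random}
Fix $m$ and $\tau$. As $N\to\infty$, the variables $\sqrt N\omega_t$, $t\leq T$, are bounded in probability, uniformly over measurable deterministic algorithms.
\end{lemma}

{\it Proof}
Here $C'$ denotes constants that depend only on $m$ and $\tau$.

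\emph{A stronger oracle.}
Let $\Pi_t$ be the orthogonal projection whose kernel consists of the polynomials with zero gradient on $V_t$, and let $\Pi_0=0$. Then $\Pi_tP$ determines $\nabla P$ on $V_t$, and also $P$ on $V_t$ because $P(0)=0$. In an orthonormal basis adapted to $V_t$, the map $\Pi_t$ keeps the tensor entries that have at most one index outside $V_t$. Up to the order of the indices, these are the entries of the vectors $A_k(e_{i_1},\dots,e_{i_{k-1}},\cdot)$, where the $e_i$ form the basis of $V_t$. There are at most $4t^3$ such vectors. Separating the homogeneous parts of $\nabla P$ and polarizing, we get
\begin{equation}\label{eq_projection}
\|\Pi_tP\|\leq C'\sup\left\{\|\nabla P(\theta)\|,\ \theta\in V_t,\ \|\theta\|\leq1\right\}.
\end{equation}

After the query $\theta_t$ we reveal $Y_t=(\Pi_t-\Pi_{t-1})\widetilde F$. Thus $\theta_t$ and $\Pi_t$ are functions of $Y_1,\dots,Y_{t-1}$. Orthogonal components of a standard Gaussian vector are independent. By induction, conditionally on $(U,Y_1,\dots,Y_{t-1})$, the vector $Y_t$ is Gaussian on the range of $\Pi_t-\Pi_{t-1}$, with mean $(\Pi_t-\Pi_{t-1})F_U$ and covariance $(\tau^2/N)\,\mathrm{Id}$. Call $\mathbb P$ the law of $(U,Y_1,\dots,Y_T)$.

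\emph{A reference law.}
Define $\mathbb Q$ in the same way, with the mean of $Y_t$ replaced by $(\Pi_t-\Pi_{t-1})F_{U_t}$. Under $\mathbb Q$, the space $V_t$ is independent of $U$ conditionally on $U_{t-1}$. Given $U_{t-1}$, each remaining column of $U$ is uniform on the unit sphere of a space of dimension at least $N-K$. Hence
\begin{equation}\label{eq_reference}
\mathbb E_{\mathbb Q}\,\omega_t^2\leq\frac{KT}{N-K}.
\end{equation}

\emph{Comparison of the two laws.}
Let $\theta\in V_t$ with $\|\theta\|\leq1$. Removing its components along the columns of $U-U_{t-1}$ moves it by at most $\omega_t$, to a point of the unit ball where \eqref{eq_hidden} applies. The gradients of $F_U$ and $F_{U_t}$ are $C'$-Lipschitz on this ball, so $\|\nabla F_U(\theta)-\nabla F_{U_t}(\theta)\|\leq C'\omega_t$. By \eqref{eq_projection}, the distance between the two means, in units of the standard deviation, satisfies
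\begin{equation*}
\rho_t\coloneqq\frac{\sqrt N}{\tau}\left\|(\Pi_t-\Pi_{t-1})(F_U-F_{U_t})\right\|\leq C'\sqrt N\omega_t .
\end{equation*}
Let $Z_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ for $(U,Y_1,\dots,Y_t)$, with $Z_0=1$. Under $\mathbb P$,
\begin{equation*}
\log Z_t=\sum_{i\leq t}\left(\rho_i\xi_i+\rho_i^2/2\right),
\end{equation*}
where each $\xi_i$ is a standard normal variable.

We now argue by induction on $t$. If $\sqrt N\omega_i$ is bounded in $\mathbb P$-probability for all $i<t$, so is $Z_{t-1}$. As $\omega_t$ is a function of $(U,Y_1,\dots,Y_{t-1})$, inequality \eqref{eq_reference} gives, for all $a,b>0$ and $N\geq2K$,
\begin{equation*}
\mathbb P\big(\sqrt N\omega_t>a\big)\leq\mathbb P(Z_{t-1}>b)+b\,\mathbb Q\big(\sqrt N\omega_t>a\big)\leq\mathbb P(Z_{t-1}>b)+\frac{2bKT}{a^2}.
\end{equation*}
Taking $b$ large and then $a$ large completes the induction. None of the bounds depends on the algorithm.
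\qed

\subsection{Results}

\begin{theorem}\label{th_main}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $0<\epsilon\leq\epsilon_0$.
\begin{enumerate}
\item Let $N\geq C\epsilon^{-5/3}$. For every deterministic first-order algorithm there is $\R\in\Pc_4(N)$ such that
\begin{equation}\label{eq_main}
\|\nR(\theta_t)\|>\epsilon\qquad\text{for all }t\leq c\,\epsilon^{-5/3}.
\end{equation}
\item There is $N_0(\epsilon)$ such that, for $N\geq N_0(\epsilon)$ and every randomized first-order algorithm, some $\R\in\Pc_4(N)$ satisfies \eqref{eq_main} with probability at least $9/10$.
\end{enumerate}
\end{theorem}

{\it Proof}
Let $P$ be a quartic with $P(0)=0$ that satisfies \eqref{eq_growth} with absolute constants. Then $\theta\mapsto P(C_1\theta)/C_2$ belongs to $\Pc_4(N)$ for suitable absolute constants $C_1,C_2$. This rescaling multiplies gradients by $C_1/C_2$ and turns algorithms into algorithms. Choose the largest $m$ with $C_1\delta/(2C_2)\geq\epsilon$. Then $m$ is of order $\epsilon^{-1/3}$, so $T$ and $K+T$ are of order $\epsilon^{-5/3}$. It remains to find $P$ such that $\|\nabla P(\theta_t)\|>\delta/2$ for all $t\leq T$.

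For the first claim we use the classical resisting oracle \cite{Nemirovsky,CDHS1}, with $N\geq K+T$. When $\theta_t$ is announced, choose the columns of depth $t$ orthonormal, and orthogonal to $\theta_1,\dots,\theta_t$ and to the columns already chosen. Answer with the value and the gradient of $F_{U_t}$. By \eqref{eq_hidden}, all the answers agree with the final polynomial $P=F_U$. The coordinates $u_k$ with $k\in I_\Lambda$ have depth $T$, so they vanish in $U^\top\theta_t$ for all $t\leq T$. Lemma \ref{lem_location} gives $\|\nabla P(\theta_t)\|>\delta$.

For the second claim take $P=\widetilde F$. For unit vectors $e_1,\dots,e_k$, the variable $W_k(e_1,\dots,e_k)$ is centered Gaussian with variance at most one. A union bound over a net of the sphere shows that, with probability tending to one, the four tensors of $W$ have operator norm at most $C\sqrt N$. On this event,
\begin{equation*}
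|P-F_U|\leq C\tau(1+\|\theta\|^4),\qquad\|\nabla P-\nabla F_U\|\leq C\tau(1+\|\theta\|^3).
\end{equation*}
Take $\tau=c\delta$ with $c$ small. On the same event, $P$ satisfies \eqref{eq_growth}. If moreover $\|\nabla P(\theta_t)\|\leq\delta/2$ for some $t\leq T$, then $\|\theta_t\|\leq C$ and $\|\nabla F_U(\theta_t)\|\leq\delta$, so lemma \ref{lem_location} forces $\omega_T\geq c$. By lemma \ref{lem_random}, the probability of this tends to zero, uniformly in the seed.

Hence, with probability tending to one over $(U,W)$ and the seed, $P$ satisfies \eqref{eq_growth} and the first $T$ queries fail. By Fubini's theorem, for large $N$ there is a realization of $P$ that satisfies \eqref{eq_growth} and on which they fail with probability at least $9/10$.
\qed

\begin{corollary}\label{cor_exponent}
For every fixed $d\geq4$, the optimal number of evaluations needed to reach $\|\nR(\theta)\|\leq\epsilon$ on $\bigcup_N\Pc_d(N)$ is $\Omega(\epsilon^{-5/3})$ and $\mathcal{O}(\epsilon^{-5/3}\log(1/\epsilon))$. This holds for deterministic algorithms, and for randomized algorithms with success probability $1/2$.
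\end{corollary}

{\it Proof}
The lower bound is theorem \ref{th_main}. For the upper bound, fix a smooth function $\psi:\Rb\to[0,1]$ equal to $1$ on $]-\infty,2]$ and to $0$ on $[4,+\infty[$. For $\R\in\Pc_d(N)$, let
\begin{equation*}
\widehat\R(\theta)=\psi(\|\theta\|^2)\R(\theta)+1-\psi(\|\theta\|^2).
\end{equation*}
By remark \ref{rem_derivatives}, its derivatives up to order four are bounded on $\Rb^N$ in terms of $d$. It is positive outside the unit ball and equals $\R$ near that ball, so it has the same sublevel set $\mathcal S$ and the same gap. One evaluation of $\widehat\R$ and its gradient costs one evaluation of $(\R,\nR)$. We conclude by applying theorem \ref{th_upper} to $\widehat\R$.
\qed

\begin{remark}
Both lower bounds remain valid if the oracle reveals $\R$ and $\nR$ on the whole linear span of the queries. This is the oracle of lemma \ref{lem_random}, and in the deterministic case \eqref{eq_hidden} applies on all of $V_t$. A Hessian-vector product then costs two queries, so methods based on such products also need $\Omega(\epsilon^{-5/3})$ oracle calls.
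\end{remark}

\begin{remark}
A quartic is determined by $\mathcal{O}(N^4)$ of its values. The dimension in theorem \ref{th_main} must therefore grow at least like a power of $1/\epsilon$, in contrast with theorem \ref{th_armijo}.
\end{remark}

\section{Conclusion}

On the normalized polynomials $\Pc_d(N)$ with $d\geq4$, we have proved the following.
\begin{itemize}
\item Memory Armijo and EIA have worst-case exponent $2$, as on general smooth functions. A dimension logarithmic in $1/\epsilon$ is enough to lose the $\mathcal{O}(\epsilon^{-1})$ behaviour.
\item The optimal dimension-free exponent of first-order algorithms is $5/3$, with or without randomization. Among functions with Lipschitz first and third derivatives, quartics play the role that quadratics play among smooth convex functions.
\end{itemize}
Analyticity, a bounded degree and a bounded sublevel set thus cannot, by themselves, give a dimension-free $\mathcal{O}(\epsilon^{-1})$ guarantee. We do not claim that our polynomials are the losses of a standard architecture, and finer properties of networks may still give such a guarantee. Our randomized bound comes with no explicit dimension, and we do not know whether it holds when $N$ is polynomial in $1/\epsilon$.

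\end{document}
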